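\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bi}{{\boldsymbol{i}}}
\newcommand{\Pd}{\Phi_{\rm d}}
\newcommand{\Preg}{\Phi_{\rm r}}
\newcommand{\Pf}{\Phi_{\rm f}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{Randomised thresholding with many minimisers:\\ selection and sweeping}
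\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse inversion with a rank-deficient matrix, the LASSO functional can have a whole polytope of minimisers. Randomised thresholding, a splitting method proposed by Latz, switches at rate $\lambda$ between the gradient flow of the data misfit and soft thresholding. It always forgets its initial value, so it has to choose among the minimisers.

We study this choice. For every matrix and every data vector, the stationary measure has variance $O(1/\lambda)$. As $\lambda\to\infty$, it concentrates at the minimisers that maximise the large deviation cost of driving an undetermined coefficient to zero. There is exactly one such minimiser if, for instance, the matrix has full spark or the minimisers form a segment. On the time scales $\exp(\lambda c)$, the process travels through the polytope along a deterministic Moreau sweeping process. We compute the cost explicitly for positive signals. In a deconvolution problem in which the subgradient flow returns the blurred data, the limit of the stationary measures recovers the spikes exactly, at any separation.
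\end{abstract}

\section{Introduction}
Sparse inverse problems typically have fewer measurements than unknowns. The $\ell_1$-regularised least squares functional may then have many minimisers, and the algorithm decides which of them is reconstructed. This happens in natural problems. In deconvolution and tomography, the measurements usually determine the total mass of the signal. The $\ell_1$-norm then cannot distinguish between non-negative signals that produce the same data. In this work, we ask which minimiser a randomised splitting method prefers.

\subsection{Problem setting and motivation}
\paragraph{Randomised thresholding.}
Let $X:=\R^n$ with Euclidean norm $\|\cdot\|$, let $A\in\R^{m\times n}$ be non-zero, and let $b\in\R^m$. We set $H:=A^TA$ and
\[
\Pd(x):=\tfrac12\|Ax-b\|^2,\qquad \Preg(x):=\|x\|_1,\qquad \bar\Phi:=\Pd+\Preg,\qquad \M:=\operatorname{argmin}\bar\Phi .
\]
Let $(\bi(t))_{t\ge0}$ be the Markov process on $\{0,1\}$ that changes its state at rate $\lambda>0$. Latz \cite{Latz} introduced the process
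\begin{equation}\label{eq:theta}
\dot\theta(t)=\begin{cases}-\nabla\Pd(\theta(t)),&\text{if }\bi(t)=0,\\ -\sgn(\theta(t)),&\text{if }\bi(t)=1,\end{cases}
\end{equation}
where $\sgn$ acts componentwise and $\sgn(0)=0$. A phase with $\bi=1$ is a soft thresholding with an exponentially distributed threshold. The process is a stochastic approximation of the subgradient flow $\dot\zeta\in-\frac12\partial\bar\Phi(\zeta)$, $\zeta(0)=\theta(0)$. Assuming $\rank A=n$, Latz shows that it has a unique stationary measure, which he interprets as the implicit regularisation of the method. For rank-deficient $A$, he suggests adding a quadratic penalty.

\paragraph{Which minimiser?}
Suppose that no penalty is added and that $\M$ has more than one point. The flow $\zeta$ converges to a minimiser $\zeta(\infty)$ that depends on the initial value \cite{Bruck}. The process $\theta$ behaves differently, because one long thresholding phase sends every state to zero. It therefore still has a unique stationary measure $\pi_\lambda$. Our question is where in $\M$ this measure goes as $\lambda\to\infty$.

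\paragraph{Earlier work.}
The available small-noise results do not answer this question. Limits of stationary measures are invariant for the averaged flow, see \cite{BS} for switched flows and \cite{BHS} for differential inclusions. Here, every probability measure on $\M$ is invariant. Freidlin--Wentzell theory \cite{FW} and its version for stochastic gradient descent \cite{AIMM} weigh different components of equilibria against each other, but $\M$ is connected. Within a smooth manifold of minimisers, Gibbs measures spread out \cite{Hwang}, and noisy gradient methods drift or diffuse on polynomial time scales according to local properties of loss and noise \cite{Katz,LWA,SSP}. Among deterministic methods, LARS and a vanishing quadratic penalty both select the minimiser of least Euclidean norm \cite{Tib}.

The mechanism in \eqref{eq:theta} is different. Near the relative interior of $\M$, both vector fields are orthogonal to $\M$, so there is neither drift nor diffusion along it. The position along $\M$ changes only when an exponentially rare fluctuation drives a coefficient to zero. The selection results from a competition between these rare events.

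\subsection{Contributions and outline}
For $p\in\M$, let $V(p)$ be the least large deviation cost of driving to zero a coefficient on which the minimisers disagree (Definition~\ref{def:V}). Our contributions are as follows.
\begin{itemize}
\item For all $A$ and $b$, the variance of $\pi_\lambda$ is $O(1/\lambda)$ (Theorem~\ref{thm:var}).
\item Every limit point of $\pi_\lambda$ is a Dirac measure at a maximiser of $V$ (Theorem~\ref{thm:select}). Under a general position condition, the maximiser is unique and $\pi_\lambda$ converges. If $V$ has several maximisers, we do not determine which of them occur.
\item For $0<c<\max V$, the state $\theta(e^{\lambda c})$ converges to the solution of the sweeping process driven by the shrinking polytopes $\{V\ge c\}$ (Theorem~\ref{thm:sweep}).
\item We compute $V$ for positive signals and show that the selection can amount to exact super-resolution (Corollary~\ref{cor:sr}).
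\end{itemize}
Section~\ref{sec:sparse} describes $\M$ and a controlled version of \eqref{eq:theta}, and Section~\ref{sec:cost} studies $V$. We treat the longtime behaviour in Section~\ref{sec:long} and the selection in Section~\ref{sec:select}. Section~\ref{sec:ill} contains examples, and Section~\ref{sec:concl} concludes.

\section{Sparse inversion without uniqueness}\label{sec:sparse}
Throughout, we assume that $\M$ has more than one point. By strict convexity of the squared norm, $Ap$ is the same for all $p\in\M$, see also \cite{Tib}. Hence $g:=A^T(b-Ap)$ does not depend on $p$, and $g\in\partial\Preg(p)$ for all $p\in\M$. Changing the sign of a column of $A$ only changes the sign of one coordinate in all flows. We may thus assume that $g\ge0$, which gives $\M\subseteq[0,\infty)^n$.

Let $J$ be the set of \emph{undetermined} indices, that is, those $j$ for which $p_j$ is not constant on $\M$. Define
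\[
N:=\{k\in\ker A: k_j=0\ (j\notin J)\},\qquad D:=\{x\in X: x_j>0\ (j\in J)\}.
\]
We have $g_j=1$ for $j\in J$, and so $\sum_{j\in J}k_j=\langle g,k\rangle=0$ for $k\in N$. It follows that
\begin{equation}\label{eq:M}
\M=\{x\in p+N: x_j\ge0\ (j\in J)\}\qquad(p\in\M).
\end{equation}
This is a compact polytope with affine hull $p+N$ and relative interior $\M\cap D$.

\subsection{The controlled flow}
A \emph{control} is a measurable function $u:[0,T]\to[0,1]$, where $T\ge0$. We denote by $x(\cdot\,;x^{(0)},u)$ the solution of
\begin{equation}\label{eq:control}
\dot x\in-(1-u)\nabla\Pd(x)-u\,\partial\Preg(x),\qquad x(0)=x^{(0)}.
\end{equation}
The right-hand side has non-empty compact convex values and linear growth, and it is measurable in $t$ and upper semicontinuous in $x$. Hence an absolutely continuous solution exists \cite[\S5]{Deimling}. It is unique by monotonicity. The control $u=\bi$ gives $\theta$, and $u\equiv\frac12$ gives $\zeta$. We define the \emph{cost} of a control and the distance between two controls by
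\[
S(u):=\int_0^T\big(\sqrt{1-u}-\sqrt u\big)^2\dd t,\qquad \Delta(u,u'):=\max_{t\le T}\Big|\int_0^t(u-u')\,\dd s\Big|.
\]
Since $|u-\frac12|\le|\sqrt{1-u}-\sqrt u|$, we have
\begin{equation}\label{eq:CS}
\int_0^T|u-\tfrac12|\,\dd t\le\sqrt{T S(u)}.
\end{equation}
In $D$, every velocity in \eqref{eq:control} is orthogonal to $N$. With \eqref{eq:M}, this gives for $p\in\M$ that
\begin{equation}\label{eq:fibre}
\dist(x(t;p,u),\M)=\|x(t;p,u)-p\|\quad\text{until the trajectory first leaves }D.
\end{equation}

\begin{lemma}\label{lem:flow}
\begin{itemize}
\item[(i)] The distance between two trajectories with the same control is non-increasing.
\item[(ii)] Every bounded set lies in a compact set $K\supseteq\M$ that is forward invariant under all controls.
\item[(iii)] Given such a set $K$ and $T>0$, there is $C_T$ such that
\[
\|x(t;x^{(0)},u)-x(t;x^{(0)},u')\|^2\le C_T\,\Delta(u,u')\qquad(x^{(0)}\in K,\ t\le T).
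\]
\item[(iv)] Given $K$, $c\ge0$ and $\eps>0$, there is $T>1$ such that every trajectory in $K$ whose control has cost at most $c$ on $[0,T]$ satisfies $\dist(x(t),\M)<\eps$ for some $t\in[1,T]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) holds because subdifferentials of convex functions are monotone.

(ii) Write $x=y+z$ with $y\perp\ker A$ and $z\in\ker A$. Choose $\rho>0$ such that $\|y\|\ge\rho$ implies $\|Ay\|\ge\|b\|$, and set $\ell(x):=\|z\|^2+\max\{\|y\|^2,\rho^2\}$. Let $w\in\partial\Preg(x)$ be the subgradient used in \eqref{eq:control}. At almost every time with $\|y\|>\rho$,
\[
\tfrac12\tfrac{\dd}{\dd t}\ell(x)=(1-u)\langle Ay,b-Ay\rangle-u\|x\|_1\le0 .
\]
At almost every time with $\|y\|\le\rho$,
\[
\tfrac12\tfrac{\dd}{\dd t}\ell(x)=-u\langle z,w\rangle=-u\big(\|x\|_1-\langle y,w\rangle\big)\le-u\big(\|z\|-\sqrt n\rho\big).
\]
Hence the compact set $\{\ell\le\ell_0\}$ is invariant for every $\ell_0\ge(n+1)\rho^2$.

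(iii) Let $\Psi:=\Preg-\Pd$. The right-hand side of \eqref{eq:control} is the negative subdifferential of the convex function $\frac12\bar\Phi+(u-\frac12)\Psi$. Thus, for all $q\in X$,
\begin{equation}\label{eq:EVI}
\langle\dot x,x-q\rangle\le\tfrac12\big(\bar\Phi(q)-\bar\Phi(x)\big)+(u-\tfrac12)\big(\Psi(q)-\Psi(x)\big).
\end{equation}
Adding these inequalities for the two trajectories $x,x'$ gives $\frac12\frac{\dd}{\dd t}\|x-x'\|^2\le(u-u')(\Psi(x')-\Psi(x))$. The last factor is bounded and Lipschitz in $t$, with constants depending only on $K$. Now integrate by parts.

(iv) Integrating \eqref{eq:EVI} with $q\in\M$ and using \eqref{eq:CS} gives $\int_0^T(\bar\Phi(x)-\min\bar\Phi)\,\dd t\le C(1+\sqrt{Tc})$, with $C$ independent of $T$. The integrand is bounded away from zero on $\{x\in K:\dist(x,\M)\ge\eps\}$. This proves the claim for large $T$.
\end{proof}

We fix such a set $K$ that contains the initial value. From now on, $C$ denotes constants that do not depend on $\lambda$.

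\section{The cost of losing a coefficient}\label{sec:cost}
The selection will be governed by the following quasi-potential.

\begin{definition}\label{def:V}
For $p\in\M$, let $V(p):=\inf\{S(u): T\ge0,\ x(T;p,u)\notin D\}$.
\end{definition}

To describe $V$, we remove the kinks of the regulariser in the undetermined coordinates. The \emph{free flow} is \eqref{eq:control} with $\Preg$ replaced by
\[
\Pf(x):=\sum_{j\in J}x_j+\sum_{j\notin J}|x_j| .
\]
Both $\nabla\Pd$ and $\partial\Pf$ are invariant under translations by $N$. Hence the free trajectory from $p\in\M$ has the form $p+y(t;u)$, where $y$ does not depend on $p$. It agrees with $x(t;p,u)$ up to the first exit from $D$. We set
\[
a_j(c):=\sup\{-y_j(T;u): T\ge0,\ S(u)\le c\}\qquad(j\in J,\ c\ge0).
\]

\begin{lemma}\label{lem:a}
Each $a_j$ is an increasing bijection of $[0,\infty)$ and a locally Lipschitz function of $\sqrt c$. Moreover,
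\[
V(p)=\min_{j\in J}a_j^{-1}(p_j)\qquad(p\in\M).
\]
\end{lemma}
\begin{proof}
1. Let $p\in\M$ and $S(u)\le c\le\bar c$, where $c>0$. For $\alpha\in[0,1]$, define $v_\alpha$ and $x^\alpha$ by
\[
\sqrt{v_\alpha}:=(1-\alpha)\sqrt u+\alpha\sqrt{1-u},\qquad \dot x^\alpha\in-v_\alpha\nabla\Pd(x^\alpha)-u\,\partial\Pf(x^\alpha),\qquad x^\alpha(0)=p .
\]
Then $x^1=p+y$, and $x^0\equiv p$ because $g\in\partial\Pf(p)$. With $r^\alpha:=Ax^\alpha-b$, monotonicity of $\partial\Pf$ gives
\begin{align*}
\tfrac12\tfrac{\dd}{\dd t}\|x^\alpha-x^\beta\|^2&\le-\langle v_\alpha r^\alpha-v_\beta r^\beta,r^\alpha-r^\beta\rangle\\
&=(\sqrt{v_\alpha}-\sqrt{v_\beta})^2\langle r^\alpha,r^\beta\rangle-\|\sqrt{v_\alpha}\,r^\alpha-\sqrt{v_\beta}\,r^\beta\|^2\\
&\le(\alpha-\beta)^2\big(\sqrt{1-u}-\sqrt u\big)^2\|r^\alpha\|\|r^\beta\|.
\end{align*}
Taking $\beta=0$ and applying Gr\"onwall's inequality shows that $\|r^\alpha\|\le R_0$, where $R_0$ depends on $\bar c$ but not on $\alpha$, $u$ or $T$. Taking $\beta=1$ then yields
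\begin{equation}\label{eq:interp}
\|x^1(T)-x^\alpha(T)\|\le\sqrt2R_0(1-\alpha)\sqrt c .
\end{equation}
With $\alpha=0$, we see that $a_j(c)\le\sqrt2R_0\sqrt c$. In particular, $a_j$ is finite and $a_j(0)=0$.

2. For $\alpha>0$, we have $\alpha^2\le v_\alpha+u\le2$. The time change $\dd s=(v_\alpha+u)\dd t$ turns $x^\alpha$ into a free trajectory with control $u/(v_\alpha+u)$. The cost of this control is $\int_0^T(\sqrt{v_\alpha}-\sqrt u)^2\dd t=\alpha^2S(u)$. Thus \eqref{eq:interp} with $\alpha=\sqrt{c'/c}$ gives
\[
a_j(c)-a_j(c')\le\sqrt2R_0\big(\sqrt c-\sqrt{c'}\big)\qquad(0\le c'\le c\le\bar c).
\]
Extending a control by $u=1$ for a time $h$ costs $h$ and lowers $y_j$ by $h$. Hence $a_j(c+h)\ge a_j(c)+h$. This proves the first claim.

3. If $S(u)<\min_ja_j^{-1}(p_j)$, then $p+y$ stays in $D$, and so does $x(\cdot\,;p,u)$. If $c>a_j^{-1}(p_j)$ for some $j$, then some free trajectory from $p$ of cost at most $c$ leaves $D$. Stopping it at the first exit shows that $V(p)\le c$.
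\end{proof}

Thus $V$ is continuous, and it is positive exactly on the relative interior of $\M$. We write $V_*:=\max V>0$ and
\[
\M_c:=\{V\ge c\}=\{p\in\M:p_j\ge a_j(c)\ (j\in J)\}\quad(0\le c\le V_*),\qquad \M_*:=\M_{V_*}.
\]
Hoffman's bound \cite{Hoffman} states that the distance to a non-empty polyhedron is at most a constant times the largest constraint violation, where the constant depends only on the constraint matrix. Together with Lemma~\ref{lem:a}, it gives $L>0$ such that
\begin{equation}\label{eq:hoffman}
\dist(p,\M_c)\le L\big(\sqrt c-\sqrt{c'}\big)\qquad(p\in\M_{c'},\ 0\le c'\le c\le V_*).
\end{equation}
Let $A_J$ be the matrix formed by the columns of $A$ with indices in $J$.

\begin{proposition}\label{prop:unique}
If any $\rank A_J$ columns of $A_J$ are linearly independent, then $\M_*$ is a single point. This condition holds if $\M$ is a segment. It also holds if $A$ has full spark, that is, if any $\rank A$ columns of $A$ are linearly independent.
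\end{proposition}
\begin{proof}
Let $B$ be the set of $j\in J$ such that $p_j=a_j(V_*)$ for all $p\in\M_*$. By convexity, some $p\in\M_*$ satisfies $p_j>a_j(V_*)$ for all $j\in J\setminus B$. No $k\in N$ is positive on all of $B$, since otherwise $V(p+\eps k)>V_*$ for small $\eps>0$. So $B\neq\emptyset$, and by separation there is a non-zero vector $\mu\perp N$ supported in $B$. Its restriction to $J$ equals $A_J^Tw$ for some $w\in\R^m$.

The vector $w$ is orthogonal to the columns indexed by $J\setminus B$, but not to all columns of $A_J$. By the assumption, it follows that $|J\setminus B|<\rank A_J$, and that these columns are linearly independent. The difference of two points of $\M_*$ lies in $\ker A$ and is supported in $J\setminus B$. Hence it is zero.

If $\M$ is a segment, then $\ker A_J$ is spanned by one vector without zero entries, which gives the condition. If $A$ has full spark, then $N\ne\{0\}$ implies $|J|>\rank A$, so that $\rank A_J=\rank A$.
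\end{proof}

\section{Longtime behaviour}\label{sec:long}
We first record that ergodicity needs no assumption on the rank.

\begin{proposition}\label{prop:erg}
For every $\lambda>0$, the process $(\bi(t),\theta(t))_{t\ge0}$ has a unique stationary measure $\Pi_\lambda$. It is carried by $\{0,1\}\times K$. From every initial state, the law of the process converges to $\Pi_\lambda$ exponentially fast in total variation.
\end{proposition}
\begin{proof}
Let $t_0:=1+\max_K\|x\|$. With positive probability, $\bi=1$ on $[1,t_0]$. On this event, the state at time $t_0$ is $(1,0)$ for every initial value in $K$. Doeblin's theorem gives the result on $\{0,1\}\times K$. The invariant sets in Lemma~\ref{lem:flow}(ii) increase to $X$, so the measure does not depend on $K$ and attracts every initial state.
\end{proof}

Let $\pi_\lambda$ be the $\theta$-marginal of $\Pi_\lambda$ and $m_\lambda$ its mean. One might expect $\pi_\lambda$ to spread over $\M$, since there is no restoring force along it. This does not happen. The proof uses the semigroup interpolation of Bakry and \'Emery \cite{BGL}; see \cite{Monmarche} for its use with contractive piecewise deterministic processes. We have no strict contraction. Instead, we choose a clock in which the noise acts only in the directions that $H$ contracts.

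\begin{theorem}\label{thm:var}
There is $C=C(A,b)$ such that $\int\|x-m_\lambda\|^2\,\pi_\lambda(\dd x)\le C/\lambda$ for all $\lambda\ge1$.
\end{theorem}
\begin{proof}
1. Let $G_s$ be the flow of $-\nabla\Pd$, an affine map with linear part $e^{-sH}$. Delete the phases with $\bi=0$ from the time axis. We obtain a Markov process $\xi$ that follows the thresholding flow and jumps at rate $\lambda$ from $x$ to $G_\sigma x$, with $\sigma\sim\mathrm{Exp}(\lambda)$. Start it at $0$. As in Proposition~\ref{prop:erg}, its law converges to a unique stationary measure $\nu$. By the ergodic theorem, $\Pi_\lambda(\{1\}\times\cdot)=\nu/2$.

Fix $T$. Define $\xi^\eps$ like $\xi$, with the same jump times and the same values of $\sigma$, but with $\Preg$ replaced by $\Phi^\eps(x):=\sum_j(\eps^2+x_j^2)^{1/2}$. We have $0\le\Phi^\eps-\Preg\le n\eps$, and $G_s$ is non-expansive. Hence convexity gives $\|\xi^\eps(t)-\xi(t)\|^2\le2n\eps t$. For small $\eps$, it follows that $\|A\xi^\eps-b\|\le R:=1+\max_K\|Ax-b\|$ on $[0,T]$. The generator of $\xi^\eps$ is
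\[
\mathcal Af(x)=-\langle\nabla\Phi^\eps(x),\nabla f(x)\rangle+\lambda\E_\sigma[f(G_\sigma x)-f(x)].
\]

2. For a unit vector $e$, let $f_t(x):=\E[\langle e,\xi^\eps(T)\rangle\mid\xi^\eps(t)=x]$. This function is smooth and solves $(\partial_t+\mathcal A)f_t=0$. Dynkin's formula for $f_t^2$ gives
\[
\operatorname{Var}\langle e,\xi^\eps(T)\rangle=\int_0^T\E\,\Gamma_t(\xi^\eps(t))\,\dd t,\qquad \Gamma_t(x):=\lambda\E_\sigma\big[(f_t(G_\sigma x)-f_t(x))^2\big].
\]
Fix $x$ with $\|Ax-b\|\le R$, and put $w_s:=(\nabla f_t)(G_sx)$ and $\psi(s):=f_t(G_sx)-f_t(x)$. Integration by parts gives $\E[\psi(\sigma)^2]=2\lambda^{-1}\E[\psi(\sigma)\psi'(\sigma)]$, and so $\E[\psi(\sigma)^2]\le4\lambda^{-2}\E[\psi'(\sigma)^2]$. Here $\psi'(s)=-\langle Aw_s,AG_sx-b\rangle$, and $\|AG_sx-b\|$ does not increase in $s$. Therefore
\begin{equation}\label{eq:G1}
\Gamma_t(x)\le4R^2\lambda^{-1}\,\E_\sigma\|Aw_\sigma\|^2 .
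\end{equation}
Differentiating the equation for $f_t$ with respect to $x$, we also find
\begin{align}
(\partial_t+\mathcal A)\|\nabla f_t\|^2(x)&=2\langle w_0,\nabla^2\Phi^\eps(x)w_0\rangle+\lambda\E_\sigma\big[\|w_\sigma\|^2+\|w_0\|^2-2\langle w_0,e^{-\sigma H}w_\sigma\rangle\big]\notag\\
&\ge\lambda\Big(\E_\sigma\|w_\sigma\|^2-\big\|\E_\sigma[e^{-\sigma H}w_\sigma]\big\|^2\Big)\ge\frac{2\lambda}{\lambda+2\|H\|}\,\E_\sigma\|Aw_\sigma\|^2.\label{eq:G2}
\end{align}
The last step is the Cauchy--Schwarz inequality in each coordinate of an eigenbasis of $H$, together with $1-\E[e^{-2\kappa\sigma}]=2\kappa/(\lambda+2\kappa)$ for each eigenvalue $\kappa$. By Dynkin's formula, the expected time integral of the left-hand side along $\xi^\eps$ is at most $\|\nabla f_T\|^2=1$. Combining \eqref{eq:G1} and \eqref{eq:G2}, we obtain
\[
\operatorname{Var}\langle e,\xi^\eps(T)\rangle\le2R^2(\lambda+2\|H\|)/\lambda^2 .
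\]
Let $\eps\to0$, then $T\to\infty$, and sum over an orthonormal basis. This gives $\int\|x-\bar x\|^2\nu(\dd x)\le C/\lambda$, where $\bar x$ is the mean of $\nu$.

3. Start $(\bi,\theta)$ in $\Pi_\lambda$. Given the initial state, the event $\{\bi(1/\lambda)=1\}$ has probability at least $(1-e^{-2})/2>1/3$. Also, $\|\theta(1/\lambda)-\theta(0)\|\le C/\lambda$. Hence
\[
\tfrac13\E\|\theta(0)-\bar x\|^2\le\E\big[\|\theta(0)-\bar x\|^2;\,\bi(1/\lambda)=1\big]\le\int\|x-\bar x\|^2\nu(\dd x)+C/\lambda^2 .
\]
Replacing $\bar x$ by $m_\lambda$ can only decrease the left-hand side.
\end{proof}

\section{Selection properties}\label{sec:select}
We write $\PP_{i,x}$ and $\E_{i,x}$ for the process started in $(i,x)\in\{0,1\}\times K$. We denote by $\theta^p$ the solution of \eqref{eq:theta} that starts in $p$ and uses the same switching process as $\theta$. A quantity is \emph{exponentially small} if it is at most $e^{-\gamma\lambda}$ for some $\gamma>0$ and all large $\lambda$.

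We use the large deviation principle for the occupation times of $\bi$, see \cite[Chapter~7, \S4]{FW}. For all $T,c,\eta,\gamma>0$, every control $u$ on $[0,T]$, both values of $\bi(0)$, and all large $\lambda$,
\begin{equation}\label{eq:LDP}
\PP\big(\Delta(\bi,u)<\eta\big)\ge e^{-\lambda(S(u)+\gamma)},\qquad \PP\big(\Delta(\bi,\{S\le c\})\ge\eta\big)\le e^{-\lambda(c-\gamma)}.
\end{equation}
Indeed, the integrand of $S$ is the Legendre transform of $\beta\mapsto\beta/2-1+(1+\beta^2/4)^{1/2}$, which is the largest eigenvalue of $\left(\begin{smallmatrix}-1&1\\1&\beta-1\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:near}
Let $\eps>0$.
\begin{itemize}
\item[(i)] For every $T$, $\sup_{i,x}\PP_{i,x}(\|\theta(T)-\zeta(T)\|\ge\eps)$ is exponentially small.
\item[(ii)] For some $T_0$, $\sup_{i,x}\sup_{t\ge T_0}\PP_{i,x}(\dist(\theta(t),\M)\ge\eps)$ is exponentially small.
\end{itemize}
\end{lemma}
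\begin{proof}
For (i), take $c$ and $\eta$ small in \eqref{eq:LDP} and use \eqref{eq:CS} and Lemma~\ref{lem:flow}(iii). By Lemma~\ref{lem:flow}(i) and (iv), there is $T_0$ with $\dist(\zeta(T_0),\M)<\eps/2$ for all initial values in $K$. Now (ii) follows from (i) and the Markov property at time $t-T_0$.
\end{proof}

The next lemma is the exit time bound of Freidlin and Wentzell, adapted to a continuum of equilibria by means of \eqref{eq:fibre}.

\begin{lemma}\label{lem:exit}
Let $p\in\M$ and $0<c<V(p)$. There is $\delta>0$ such that $\tau:=\inf\{t:\min_{j\in J}\theta^p_j(t)\le\delta\}$ satisfies $\PP(\tau\le e^{\lambda c})\to0$ as $\lambda\to\infty$, for both values of $\bi(0)$. Moreover, $\theta^p(e^{\lambda c})\to p$ in probability.
\end{lemma}
\begin{proof}
Choose $c<c'<c''<V(p)$ and $\delta>0$ with $p_j-a_j(c'')\ge5\delta$ for all $j\in J$. Then $x_j(\cdot\,;p,u)\ge5\delta$ whenever $j\in J$ and $S(u)\le c''$. Take $T$ from Lemma~\ref{lem:flow}(iv) for $c''$ and $\delta$, and let $\eta:=\delta^2/C_T$. Define $t_0:=0$ and
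\[
t_{k+1}:=\inf\{t\ge t_k+1:\|\theta^p(t)-p\|\le2\delta\}.
\]
Suppose that $t_k<\tau$ and that $\Delta(\bi(t_k+\cdot),u)<\eta$ for some control $u$ on $[0,T]$ with $S(u)\le c''$. On $[0,T]$, the path $\theta^p(t_k+\cdot)$ then stays within $\delta$ of $x(\cdot\,;\theta^p(t_k),u)$, and hence within $3\delta$ of $x(\cdot\,;p,u)$. The second bound gives $\tau>t_k+T$. The first shows that $\theta^p$ comes within $2\delta$ of $\M$ during $[t_k+1,t_k+T]$. By \eqref{eq:fibre}, it is then within $2\delta$ of $p$. So $t_{k+1}\le t_k+T<\tau$.

The strong Markov property and \eqref{eq:LDP} now give $\PP(t_k<\tau\le t_{k+1})\le e^{-\lambda c'}$ for large $\lambda$, uniformly in $k$. Since $t_k\ge k$, we obtain $\PP(\tau\le e^{\lambda c})\le(e^{\lambda c}+1)e^{-\lambda c'}\to0$. The last claim follows from \eqref{eq:fibre} and Lemma~\ref{lem:near}(ii).
\end{proof}

\subsection{The selected minimiser}
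We estimate the same quantity from above and from below, namely
\[
Z(t):=\text{the Lebesgue measure of }\{s\le t:\ \bi(s)=1,\ \theta(s)\notin D\}.
\]
The upper bound is the main step. A trajectory started at a maximiser of $V$ remains in $D$ for a very long time. Any other trajectory moves closer to it at a definite rate whenever $Z$ increases, and this can go on only for a bounded time.

\begin{lemma}\label{lem:upper}
For $0<c<V_*$, the quantity $F_\lambda:=\sup_{i,x}\E_{i,x}Z(e^{\lambda c})$ is bounded as $\lambda\to\infty$.
\end{lemma}
\begin{proof}
Take $p\in\M_*$, and $\delta,\tau$ as in Lemma~\ref{lem:exit}. At almost every time with $\bi=1$,
\[
\tfrac12\tfrac{\dd}{\dd t}\|\theta-\theta^p\|^2=-\sum_{j=1}^n\big(\sgn\theta_j-\sgn\theta^p_j\big)\big(\theta_j-\theta^p_j\big).
\]
All summands are non-negative. If $t<\tau$ and $\theta_j\le0$ for some $j\in J$, then the $j$th summand is at least $\delta$. The distance does not increase when $\bi=0$. Hence $Z(\tau)\le\operatorname{diam}(K)^2/(2\delta)$. By the strong Markov property at $\tau$,
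\[
F_\lambda\le\frac{\operatorname{diam}(K)^2}{2\delta}+F_\lambda\max_i\PP\big(\tau\le e^{\lambda c}\mid\bi(0)=i\big).
\]
Here $F_\lambda\le e^{\lambda c}$ is finite, and the last probability tends to zero.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $0<c_0<c_1$, $h:=(c_1-c_0)/8$ and $Q:=\{q\in\M:V(q)\le c_0\}$. There is $T$ such that, for large $\lambda$,
\[
\E_{i,x}Z(T)\ge e^{-\lambda c_1}\qquad(i\in\{0,1\},\ x\in K,\ \dist(x,Q)\le h).
\]
\end{lemma}
\begin{proof}
Since $Q$ is compact, it suffices to consider those $x$ with $\|x-q\|\le2h$ for one fixed $q\in Q$. Choose $j\in J$ and a control $u$ on some interval $[0,T']$ with $S(u)\le c_0+h$ and $x_j(T';q,u)\le0$. By \eqref{eq:LDP} and Lemma~\ref{lem:flow}(i) and (iii), we have $\theta_j(T')\le3h$ with probability at least $e^{-\lambda(c_0+2h)}$. For large $\lambda$, this event implies $\theta_j(T'+1/\lambda)\le4h$.

Given the past up to $T'$, the probability that $\bi=1$ on $[T'+1/\lambda,T'+1/\lambda+5h]$ is at least $\frac13e^{-5h\lambda}$. If both events occur, then $\theta_j\le0$ during the last $h$ time units of this interval. Hence $\E_{i,x}Z(T'+1+5h)\ge\frac h3e^{-\lambda(c_0+7h)}\ge e^{-\lambda c_1}$ for large $\lambda$.
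\end{proof}

\begin{proposition}\label{prop:conc}
For $0<c\le V_*$ and $\eps>0$, the quantity
\[
\sup_{i,x}\ \sup_{t\ge e^{\lambda c}}\PP_{i,x}\big(\dist(\theta(t),\M_c)\ge\eps\big)
\]
is exponentially small.
\end{proposition}
\begin{proof}
Choose $0<c_0<c_1<c_2<c$ with $L(\sqrt c-\sqrt{c_0})<\eps/2$, and take $h,Q,T$ from Lemma~\ref{lem:lower}. The Markov property and Lemmas~\ref{lem:lower} and \ref{lem:upper} give
\begin{align*}
e^{-\lambda c_1}\int_0^{e^{\lambda c_2}-T}\PP_{i,x}\big(\dist(\theta(s),Q)\le h\big)\dd s&\le\int_0^{e^{\lambda c_2}-T}\E_{i,x}[Z(s+T)-Z(s)]\,\dd s\\
&\le T\,\E_{i,x}Z(e^{\lambda c_2})\le C .
\end{align*}
We sum this over $i$ and over the points $x$ of a finite $h/2$-net of $K$. This yields one deterministic time $s_\lambda\le e^{\lambda c_2}$ at which all the probabilities in question are at most $Ce^{-\lambda(c_2-c_1)}$. By Lemma~\ref{lem:flow}(i),
\[
\PP_{i,x}\big(\dist(\theta(s_\lambda),Q)\le h/2\big)\le Ce^{-\lambda(c_2-c_1)}\qquad\text{for all }(i,x)\in\{0,1\}\times K .
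\]
By the Markov property at time $t-s_\lambda$, the same bound holds at every time $t\ge s_\lambda$.

Now let $t\ge e^{\lambda c}$ and use Lemma~\ref{lem:near}(ii). Outside an event of exponentially small probability, $\dist(\theta(t),Q)>h/2$ and $\dist(\theta(t),\M)<\min\{h,\eps\}/2$. The point of $\M$ nearest to $\theta(t)$ then lies outside $Q$, hence in $\M_{c_0}$. By \eqref{eq:hoffman}, $\dist(\theta(t),\M_c)<\eps$.
\end{proof}

This gives our main result.

\begin{theorem}\label{thm:select}
For every $\eps>0$, $\pi_\lambda(\{x:\dist(x,\M_*)\ge\eps\})$ is exponentially small. Every weak limit point of $\pi_\lambda$ as $\lambda\to\infty$ is a Dirac measure at a maximiser of $V$. If $V$ has a unique maximiser $\theta_*$, in particular if $A$ has full spark or $\M$ is a segment, then
\[
\pi_\lambda\Rightarrow\delta_{\theta_*}\quad(\lambda\to\infty),\qquad \theta_*=\operatorname*{argmax}_{p\in\M}\ \min_{j\in J}\,a_j^{-1}(p_j).
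\]
\end{theorem}
\begin{proof}
For the first claim, apply Proposition~\ref{prop:conc} with $c=V_*$ and initial law $\Pi_\lambda$. All $\pi_\lambda$ are carried by the compact set $K$. So limit points exist, they are carried by $\M_*$, and they have variance zero by Theorem~\ref{thm:var}. The two sufficient conditions come from Proposition~\ref{prop:unique}.
\end{proof}

Since $\M_*\subseteq D$, a selected point has the largest support among all minimisers. Randomised thresholding thus prefers a least sparse solution.

\subsection{Exponential time scales}
We now describe how the process gets from $\zeta(\infty)$ to $\M_*$. Let $\mathcal N_E(x)$ denote the normal cone of a convex set $E$ at $x$. Moreau's theorem \cite{Moreau} concerns non-empty closed convex sets $E(s)$ that are Lipschitz in $s$ for the Hausdorff distance. It states that the \emph{sweeping process} $-\dot x\in\mathcal N_{E(s)}(x)$, $x(s)\in E(s)$, has a unique Lipschitz solution for each initial value in $E(0)$. By \eqref{eq:hoffman}, this applies to $E(s)=\M_{s^2}$. In the variable $c=s^2$, we obtain a continuous path $\chi$ with $\chi(c)\in\M_c$ and
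\begin{equation}\label{eq:sweep}
-\frac{\dd\chi}{\dd c}\in\mathcal N_{\M_c}(\chi(c))\quad\text{for almost every }c\in[0,V_*],\qquad\chi(0)=\zeta(\infty).
\end{equation}
The point $\chi$ rests until a face of the shrinking polytope reaches it, and it is then pushed inwards.

\begin{theorem}\label{thm:sweep}
For every initial value and every $c\in(0,V_*)$, we have $\theta(e^{\lambda c})\to\chi(c)$ in probability as $\lambda\to\infty$.
\end{theorem}
\begin{proof}
Fix $l\in\mathbb N$, and let $c_k:=c\,k^2/l^2$ and $h:=L\sqrt c/l$. We call $(x^{(0)},\dots,x^{(l)})$ \emph{admissible} if $x^{(0)}=\zeta(\infty)$ and, for $k=1,\dots,l$,
\begin{equation}\label{eq:adm}
x^{(k)}\in\M_{c_k},\qquad\|x^{(k)}-p\|\le\|x^{(k-1)}-p\|\quad(p\in\M_{c_k}).
\end{equation}

1. The sequence $(\chi(c_k))_k$ is admissible. Indeed, the sets $\M_c$ decrease, so \eqref{eq:sweep} shows that $\|\chi-p\|$ is non-increasing on $[0,c_k]$ for every $p\in\M_{c_k}$.

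2. Every subsequential limit in law of $(\zeta(\infty),\theta(e^{\lambda c_1}),\dots,\theta(e^{\lambda c_l}))$ is almost surely admissible. The inclusion in \eqref{eq:adm} follows from Proposition~\ref{prop:conc}. For the inequality, first let $V(p)>c_k$, and recall that $\|\theta-\theta^p\|$ is non-increasing. If $k\ge2$, the inequality follows because $\theta^p(e^{\lambda c_{k-1}})$ and $\theta^p(e^{\lambda c_k})$ converge to $p$ by Lemma~\ref{lem:exit}. If $k=1$, we compare with a fixed time $t$ instead. Lemma~\ref{lem:near}(i) gives $\|x^{(1)}-p\|\le\|\zeta(t)-p\|$, and we let $t\to\infty$.

Convex combinations with a point of $\M_*$ show that $\{V>c_k\}$ is dense in $\M_{c_k}$. Using a countable dense subset, we obtain \eqref{eq:adm} for all $p$ simultaneously.

3. Any two admissible sequences are close, by the usual argument for Moreau's catching-up scheme. Take for $p$ the point of $\M_{c_k}$ nearest to $x^{(k-1)}$. Then \eqref{eq:hoffman} and \eqref{eq:adm} give $\|x^{(k)}-x^{(k-1)}\|\le2h$. Hence, for all $p\in\M_{c_k}$,
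\[
2\langle x^{(k)}-x^{(k-1)},x^{(k)}-p\rangle=\|x^{(k)}-p\|^2-\|x^{(k-1)}-p\|^2+\|x^{(k)}-x^{(k-1)}\|^2\le4h^2 .
\]
We apply this to each of the two sequences, with $p$ the $k$th element of the other one. Their difference $d^{(k)}$ satisfies
\[
\|d^{(k)}\|^2-\|d^{(k-1)}\|^2\le2\langle d^{(k)}-d^{(k-1)},d^{(k)}\rangle\le8h^2 .
\]
So $\|d^{(l)}\|^2\le8L^2c/l$. By steps 1 and 2, every limit in law of $\theta(e^{\lambda c})$ lies almost surely within $(8L^2c/l)^{1/2}$ of $\chi(c)$. As $l$ is arbitrary and $K$ is compact, the claim follows.
\end{proof}

\begin{remark}
Let $\M_*=\{\theta_*\}$ and $\zeta(\infty)\ne\theta_*$. Then $V_*$ is the exact exponent of the selection time. By Proposition~\ref{prop:conc}, $\theta(e^{\lambda c})\to\theta_*$ for $c\ge V_*$. For $c<V_*$, the point $\theta_*$ lies in the relative interior of $\M_c$, where $\chi$ does not move. Hence $\{c'\le c:\chi(c')=\theta_*\}$ is open and closed in $[0,c]$. It does not contain $0$, so $\chi(c)\neq\theta_*$.
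\end{remark}

\section{Illustrations}\label{sec:ill}
\subsection{Positive signals}
Suppose that all coefficients are undetermined, so that $g=\one:=(1,\dots,1)^T$. Then $\one$ lies in the range of $H$, and the functions $\varphi_j(s):=(e^{-sH}\one)_j$ decay exponentially. We define
\[
\Lambda_j(\beta):=\int_0^\infty\frac{\beta^2\varphi_j(s)^2}{1-\beta\varphi_j(s)}\,\dd s\qquad\Big(0\le\beta<\beta_j:=1/\max_{s\ge0}\varphi_j(s)\Big).
\]

\begin{proposition}\label{prop:explicit}
If $J=\{1,\dots,n\}$, then
\[
V(p)=\min_j\ \max_{0\le\beta<\beta_j}\big(\beta p_j-\Lambda_j(\beta)\big).
\]
If also $H\one=\kappa\one$, then $V(p)=p_{\min}-\kappa^{-1}\log(1+\kappa p_{\min})$, where $p_{\min}:=\min_jp_j$. In this case, $\M_*$ consists of the minimisers whose smallest entry is largest.
\end{proposition}
\begin{proof}
With $v:=1-u$, the free flow is $\dot y=-vHy+(v-u)\one$. Thus
\[
-y_j(T)=\int_0^T\varphi_j(s(t))\,(u-v)\,\dd t,\qquad s(t):=\int_t^Tv .
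\]
For $z<1$, we have the identity
\[
z(u-v)-(\sqrt u-\sqrt v)^2=\frac{z^2}{1-z}\,v-(1-z)\Big(\sqrt u-\frac{\sqrt v}{1-z}\Big)^2 .
\]
We insert $z=\beta\varphi_j(s(t))$ and integrate. This gives $-\beta y_j(T)-S(u)\le\Lambda_j(\beta)$, and hence $a_j^{-1}(p_j)\ge\beta p_j-\Lambda_j(\beta)$.

Conversely, $\Lambda_j'(\beta)=\int_0^\infty\varphi_j\,((1-\beta\varphi_j)^{-2}-1)\,\dd s$ is continuous and vanishes at $0$. It tends to infinity as $\beta\uparrow\beta_j$, because the integrand is non-negative and $\varphi_j$ is Lipschitz and attains its maximum. Choose $\beta$ with $\Lambda_j'(\beta)=p_j$. Take the controls with $u/v=(1-\beta\varphi_j(s))^{-2}$, and let $s(0)\to\infty$. For these controls the last square in the identity vanishes, so $-y_j(T)\to p_j$ and $S(u)\to\beta p_j-\Lambda_j(\beta)$. Continuity of $a_j^{-1}$ gives equality.

If $H\one=\kappa\one$, then $\varphi_j(s)=e^{-\kappa s}$ and $\Lambda_j(\beta)=-(\beta+\log(1-\beta))/\kappa$. The maximum is attained at $1-\beta=1/(1+\kappa p_j)$.
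\end{proof}

\subsection{Deconvolution}
Index the coordinates by $\mathbb Z/n\mathbb Z$. Let $A$ be the orthogonal projection onto the real trigonometric polynomials of degree at most $f$, where $2f+1<n$. We observe the blurred signal $b=Ax^\dagger$, where
\[
x^\dagger=\omega\one+z,\qquad\omega>1,\qquad z\ge0\text{ has at most $f$ non-zero entries}.
\]
No separation between the spikes of $z$ is assumed.

\begin{corollary}\label{cor:sr}
In this setting, $\pi_\lambda\Rightarrow\delta_{x^\dagger-\one}$ as $\lambda\to\infty$, and $V_*=\omega-1-\log\omega$.
\end{corollary}
\begin{proof}
The vector $p^\dagger:=x^\dagger-\one$ is positive and satisfies $A^T(b-Ap^\dagger)=\one$. Hence $\M=\{p\ge0:Ap=Ap^\dagger\}$. The kernel of $A$ is non-trivial and shift invariant, so all coefficients are undetermined. Proposition~\ref{prop:explicit} applies with $\kappa=1$, and $p^\dagger_{\min}=\omega-1$.

Let $p\in\M$ satisfy $p_{\min}\ge\omega-1$. Then $z':=p-(\omega-1)\one$ is non-negative and $Az'=Az$. We use the classical uniqueness argument for non-negative spikes, see, e.g., \cite{DT}. The vector with entries
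\[
q_j:=\prod_{k:\,z_k>0}\big(1-\cos(2\pi(j-k)/n)\big)
\]
lies in the range of $A$, so $\langle q,z'\rangle=\langle q,z\rangle=0$. Thus $z'$ vanishes outside the support of $z$. Omitting the factor $k$ from the product then shows that $z_k'=z_k$. Therefore $\M_*=\{p^\dagger\}$, and Theorem~\ref{thm:select} applies.
\end{proof}

For comparison, let $\omega$ be so large that all entries of $b$ exceed $1$. The subgradient flow from zero is then $\zeta(t)=(1-e^{-t/2})(b-\one)$. Up to the constant shrinkage $\one$, it returns the blurred data. So does a vanishing quadratic penalty, since $b-\one$ is the minimiser of least Euclidean norm. Hence, for $\theta(0)=0$ and in the sense of convergence in law,
\[
\lim_{t\to\infty}\lim_{\lambda\to\infty}\theta(t)=Ax^\dagger-\one,\qquad\lim_{\lambda\to\infty}\lim_{t\to\infty}\theta(t)=x^\dagger-\one .
\]
Splitting data into the largest possible constant background and a few spikes is the principle of Pisarenko's method \cite{Pisarenko}. Randomised thresholding carries it out implicitly, though only after a time that is exponential in $\lambda$.

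\section{Conclusions and outlook}\label{sec:concl}
We have studied the implicit regularisation of randomised thresholding when the LASSO has many minimisers. Under fast switching, the stationary measure is asymptotically a point mass, located where it is most expensive to drive an undetermined coefficient to zero. The process first follows the subgradient flow to the polytope of minimisers. It is then swept through the polytope on exponential time scales. Two questions remain open.

\paragraph{Ties.} Without the condition of Proposition~\ref{prop:unique}, $\M_*$ can have more than one point. All limit points of $\pi_\lambda$ are still Dirac measures on $\M_*$, but we have not shown that there is only one. We expect a lexicographic rule, in which the remaining coefficients compete on time scales beyond $e^{\lambda V_*}$.

\paragraph{Other waiting times.} The cost $S$ comes from the exponential law of the waiting times. Other laws give other costs and may select other minimisers. It would be useful to know which selections can be obtained by designing the law of the thresholds.

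\end{document}
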